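# Explicit Bounds for Parameter Learning in Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belkin and Sinha proved that finitely many moments suffice to learn a mixture from any family whose moments are polynomials in the parameters. Their argument gives no explicit bound on the number of moments or samples. We make the theorem effective. If the moments of the components satisfy linear recurrences with polynomial coefficients, as they do for the classical families, then $O(k^2)$ moments determine all the moments of every mixture of $k$ components. For identifiable polynomial families of this kind we obtain a sample bound that is doubly exponential in $k$, and we show that such growth can be necessary. Without a recurrence, no general bound exists. We then give singly exponential bounds for the standard examples. For gamma, binomial, Poisson and negative binomial mixtures with all parameters unknown and bounded by $B$, $(kB/\epsilon)^{O(k^3)}$ samples recover the parameters to accuracy $\epsilon$. For exponential families with polynomial sufficient statistics, $(k/\epsilon)^{O(k^2)}$ samples suffice. None of these results assumes a grid, a separation or a minimum weight.

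## 1 Introduction

The method of moments is the oldest way to fit a mixture model. To analyze it, one must know how many moments determine a mixture of $k$ components and how accurately they have to be measured. For Gaussians on the line both questions were answered by Kalai, Moitra and Valiant (2010) and Moitra and Valiant (2010): $4k-2$ moments suffice, and they determine the parameters stably. The proof uses the heat equation and is specific to Gaussians.

Belkin and Sinha (2010) treated every *polynomial family*, that is, every family whose members are determined by moments that are polynomials in the parameters. They used the Hilbert basis theorem to show that some finite number of moments suffices. For fixed $k$ this gives polynomial sample complexity, but with no bound on the degree of the polynomial (see Moitra, 2018, Section 7.6).

Krishnamurthy, Mazumdar, McGregor and Pal (2020) drew attention to this gap. They proved explicit bounds for Gaussian, binomial, Poisson, geometric, chi-squared and negative binomial mixtures. In their setting each component has one unknown parameter, and both that parameter and the weights are discretized. They left open the removal of the discretization.

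In this paper we determine to what extent the theorem of Belkin and Sinha can be made effective. All parameters are unknown, and the weights are arbitrary.

### 1.1 Overview of results

A *$k$-mixture* is described by its mixing measure $\nu=\sum_{i=1}^k w_i\delta_{\theta_i}$. We measure parameter error by
$$W_1(\nu,\nu')=\sup\Big\{\int g\,d(\nu-\nu') : g \text{ is 1-Lipschitz}\Big\}.$$
To *learn to accuracy $\epsilon$* is to output a $k$-mixture $\nu'$ with $W_1(\nu,\nu')\le\epsilon$, with probability at least $7/8$. In particular, each $\theta_i$ is then within $\epsilon/w_i$ of an output parameter. Throughout, $k,B\ge2$ and $0<\epsilon\le1/2$.

| Components | Unknown | Moments | Sample complexity | Result |
|---|---|---|---|---|| Any family with a moment recurrence | everything | $O(k^2)$ | $(B/\epsilon)^{k^{O(k)}}$, if polynomial and identifiable | Theorems 1, 2 |
| Gamma (including $\chi^2$, exponential) | shapes, scales | $4k^2$ | $(kB/\epsilon)^{O(k^3)}$ | Theorem 5 |
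| Binomial, Poisson, geometric, negative binomial, in any combination | everything | $4k^2$ | $(kB/\epsilon)^{O(k^3)}$ | Theorem 5 |
| Densities $\propto e^{P(x)}$, $P$ a polynomial | coefficients of $P$ | not used | $(k/\epsilon)^{O(k^2)}$ | Theorem 9 |
| One identifiable polynomial family with a recurrence | one parameter | $O(k^2)$ | $\Omega(2^{2^{k-3}})$ at $\epsilon=1/(7k)$ | Theorem 10 |
| General identifiable polynomial families | one parameter | arbitrarily many | arbitrarily large | Theorem 11 |

*Table 1: Our results. Here $B$ bounds the parameters. In Theorem 5 the means are at least $1/B$, and binomial components have at least $4k^2$ trials.*

The second and third rows cover every non-Gaussian family studied by Krishnamurthy et al. (2020). Their bounds remain better when the parameters lie on a coarse grid and $k$ is large. Ours are polynomial in the range and the accuracy of the parameters, and they allow two unknown parameters per component. For example, binomial components may differ in both the number of trials and the success probability.

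Other earlier work outside the Gaussian case is mostly of three kinds.

1. For regular one-parameter families the minimax rates are known (Heinrich and Kahn, 2018), and Fourier methods handle separated translates of a known distribution (Qiao et al., 2022).
2. For gamma and inverse Gaussian mixtures, $3k+2$ moments identify a *generic* mixture (Henriksson, Ranestad, Seccia and Yu, 2024). This excludes an exceptional set of mixtures and gives no stability.
3. The gamma family with both parameters unknown violates the strong identifiability condition on which the standard theory rests (Ho and Nguyen, 2016). Repeated observations from one component restore the condition (see Nguyen and Wei, 2026), but we have only single observations.

We know of no earlier explicit bound on the number of moments that holds for all gamma mixtures.

We do not claim that our exponents are optimal. For gamma mixtures a dimension count shows only that $3k-1$ moments are needed, and whether $O(k)$ suffice is open. Likewise, the known lower bounds on the exponent of $1/\epsilon$ are linear in $k$.

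### 1.2 Our techniques

The bound on the number of moments is algebraic and short. The difference of two mixtures satisfies a recurrence of order $O(k)$. That recurrence can degenerate only at the roots of a determinant of degree $O(k^2)$. This is a discrete form of the classical Wronskian zero estimates (Voorhoeve and van der Poorten, 1975; Bertrand and Beukers, 1985), which have also been used in algebraic complexity (Kayal, Koiran, Pecatte and Saha, 2015). Batenkov and Binyamini (2016) earlier used recurrences to bound the number of vanishing moments of piecewise solutions of a differential equation.

Stability is harder, because the determinant tends to zero as components approach one another. Our main tool is a separation lemma. Suppose that the components split into two groups with a gap between them, while components in the same group may be arbitrarily close. The lemma says that if the low moments of a signed mixture are small, then each group contributes little to a block of consecutive low moments.

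The linear map that extracts one group's contribution is a rational function of the *order* of the moment, of degree $O(k^2)$. We let the order be a complex number. When the order is large, the two groups grow at different rates and the map can be bounded. For this we factor a difference operator into first-order operators, as Pólya (1922) did for differential operators. The maximum principle then carries the bound back to low orders.

## 2 Learning Mixtures via Recurrences

We proceed in two steps.

1. We show that $O(k^2)$ moments determine all the others.
2. The mixtures that could be confused are then described by a polynomial system of known size, and we apply a standard lower bound for such systems.

Let $m_n$ denote the $n$th moment. For distributions on the nonnegative integers we may instead take the factorial moment $\mathbb E[X(X-1)\cdots(X-n+1)]$, provided that we do so for all components. The first $T$ moments of either kind determine the first $T$ of the other.

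For $r,D\ge1$, call a distribution *$(r,D)$-recursive* if there are polynomials $a_0,\dots,a_r$ of degree at most $D$ such that
$$a_r(n)\,m_{n+r}=\sum_{j<r}a_j(n)\,m_{n+j}\quad\text{and}\quad a_r(n)\ne0\qquad\text{for all integers } n\ge0. \tag{1}$$

| Distribution | Recurrence | $(r,D)$ |
|---|---|---|
| Gamma, shape $a$, scale $b$ | $m_{n+1}=b(a+n)m_n$ | $(1,1)$ |
| Binomial, Poisson, negative binomial | see (2) below | $(1,1)$ |
| Beta$(a,b)$ | $(a+b+n)m_{n+1}=(a+n)m_n$ | $(1,1)$ |
| Gaussian | $m_{n+2}=\mu m_{n+1}+(n+1)\sigma^2m_n$ | $(2,1)$ |
| Inverse Gaussian, mean $\mu$, variance $\mu b$ | $m_{n+2}=(2n+1)b\,m_{n+1}+\mu^2m_n$ | $(2,1)$ |
| Uniform$[a,b]$ | $(n+3)m_{n+2}=(a+b)(n+2)m_{n+1}-ab(n+1)m_n$ | $(2,1)$ |
| Laplace$(\mu,b)$ | $m_{n+3}=\mu m_{n+2}+b^2(n+2)\big((n+3)m_{n+1}-\mu(n+1)m_n\big)$ | $(3,2)$ |

*Table 2: Some recursive families.*

**Theorem 1 (Number of moments).** *Two $k$-mixtures of $(r,D)$-recursive distributions that agree in all moments of order less than $4Dr^2k^2$ agree in all moments.*

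The components may come from different families. If their moment generating functions are finite near $0$, as in Table 2, then the two mixtures are the same distribution.

For the next theorem, fix a family with parameter $\theta\in\mathbb R^d$. Assume that $m_0,\dots,m_{r-1}\in\mathbb Q[\theta]$, and that (1) holds with $a_r\in\mathbb Z[n]$ and the other $a_j\in\mathbb Z[n,\theta]$. For an integer $B$, let $\Theta_B\subseteq[-B,B]^d$ be a set of valid parameters defined by a fixed list of inequalities $Q(\theta,B)\ge0$, where each $Q$ is a polynomial with integer coefficients. Call the family *identifiable* if distinct finitely supported mixing measures give distinct moment sequences.

**Theorem 2 (Effective Belkin–Sinha theorem).** *If such a family is identifiable, then $(B/\epsilon)^{k^{O(k)}}$ samples suffice to learn a $k$-mixture with parameters in $\Theta_B$ to accuracy $\epsilon$. The implied constant depends only on the family and the list of inequalities.*

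### 2.1 Counting Moments

Theorem 1 is the case $K=2k$ of the following lemma.

**Lemma 3.** *Let $(u_n)$ be a linear combination of $K$ sequences, each satisfying its own recurrence of the form (1). If $u_n=0$ for all $n<D(rK)^2$, then $u_n=0$ for all $n$.*

*Proof.* Stack $r$ consecutive terms of each sequence into a vector $v_n\in\mathbb R^{rK}$. Then $v_{n+1}=M(n)v_n$, where $M(s)$ is block diagonal. The entries of its $i$th block are polynomials of degree at most $D$, divided by the leading coefficient $a_r^{(i)}(s)$ of the $i$th recurrence.

Write $u_n=y_0v_n$ for a row vector $y_0$, which we may assume is nonzero. Put $y_{\ell+1}(s)=y_\ell(s+1)M(s)$. Then $u_{n+\ell}=y_\ell(n)v_n$, and no $y_\ell$ has a pole at a nonnegative integer.

Let $h\le rK$ be the first index for which $y_h$ lies in the span of $y_0,\dots,y_{h-1}$ over $\mathbb R(s)$. By the recursion, all later $y_\ell$ lie in this span too. Choose a nonzero $h\times h$ minor of the matrix with rows $y_0,\dots,y_{h-1}$. Multiplying each column from block $i$ by $\prod_{t<h-1}a_r^{(i)}(s+t)$ makes its entries polynomials of degree at most $D(h-1)$. Hence the minor is nonzero at some integer $n$ with $0\le n\le Dh(h-1)$.

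By Cramer's rule, every $y_\ell(n)$ is a linear combination of $y_0(n),\dots,y_{h-1}(n)$. So every $u_{n+\ell}$ is a linear combination of $u_n,\dots,u_{n+h-1}$. These terms and all earlier ones vanish, because $n+h-1<Dh^2$. ∎

### 2.2 Parameter Learning

**Lemma 4.** *Consider a class of $k$-mixtures in which $\mathbb E X^{2n}\le V$ for all $n<T$. Suppose that any two members whose moments of order less than $T$ agree within $\eta$ satisfy $W_1\le\epsilon$. Then $O(TV/\eta^2)$ samples suffice to learn to accuracy $\epsilon$.*

*Proof.* By Chebyshev's inequality and a union bound, with probability $7/8$ all $T$ empirical moments are within $\eta/4$ of the truth. Output any member of the class whose moments are within $\eta/2$ of the empirical ones. ∎

We use the following consequence of Theorem 1 of Jeronimo, Perrucci and Tsigaridas (2013). Let a compact subset of $\mathbb R^n$, $n\ge2$, be defined by $m$ polynomial equations and weak inequalities, and let $G$ be a polynomial that is positive on it. Suppose that all these polynomials have degree at most an even number $e$, and integer coefficients bounded by $H\ge 2n+2m$. Then $G\ge(16He^n)^{-n2^ne^n}$ on the set.

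*Proof of Theorem 2.* We may assume that $1/\epsilon$ is an integer. Take as variables the parameters $\theta_1,\dots,\theta_{2k}\in\Theta_B$ and the weights of two $k$-mixtures, together with numbers $g_1,\dots,g_{2k}$. Impose
$$g_1=0,\qquad (g_i-g_j)^2\le\|\theta_i-\theta_j\|^2,\qquad \epsilon^{-1}\Big(\sum_{i\le k}w_ig_i-\sum_{i>k}w_ig_i\Big)\ge1 .$$
This compact set projects onto the pairs of mixtures with $W_1\ge\epsilon$.

Let $T=4Dr^2k^2$, and let $u_n$ be the difference of the $n$th moments. By Theorem 1 and identifiability, $G=\sum_{n<T}u_n^2$ is positive on the set. By (1), $G$ has degree $O(k^2)$. After multiplication by an integer of size $k^{O(k^2)}$, its coefficients are integers of size $k^{O(k^2)}$. There are $O(k)$ variables and $O(k^2)$ constraints, so $G\ge(\epsilon/B)^{k^{O(k)}}$ on the set. Finally, (1) gives $V\le(kB)^{O(k^2)}$, and Lemma 4 applies. ∎

## 3 Learning Mixtures via Separation of Components

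We now replace the exponent $k^{O(k)}$ by a polynomial for the standard families. These families share the moment formula
$$m_n(\mu,b)=\prod_{\ell<n}(\mu+\ell b), \tag{2}$$
where $\mu$ is the mean. For a gamma distribution, (2) gives the ordinary moments, and $b$ is the scale. For count distributions it gives the factorial moments, with

- $b=-p$ for $\mathrm{Bin}(N,p)$;
- $b=0$ for a Poisson distribution;
- $b=p/(1-p)$ for the negative binomial with mass function $\binom{x+a-1}{x}(1-p)^ap^x$, where $a>0$ is real. The case $a=1$ is the geometric distribution.

We use $\theta=(\mu,b)$ as the parameter.

**Theorem 5 (Learning gamma and count mixtures).** *Consider a $k$-mixture of gamma distributions, or a $k$-mixture of binomial, Poisson and negative binomial distributions in any combination. Suppose that every component has $1/B\le\mu\le B$ and $|b|\le B$, and that every binomial component has between $4k^2$ and $B$ trials. Then the mixture can be learned to accuracy $\epsilon$ from its first $4k^2$ empirical moments, with $(kB/\epsilon)^{O(k^3)}$ samples and in time $(kB/\epsilon)^{O(k^4)}$. The implied constants are absolute.*

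Some lower bound on the number of trials is necessary, since binomial $k$-mixtures with fewer than $2k-1$ trials are not identifiable (Teicher, 1963).

The proof has three steps.

1. We group the components by their value of $b$, and isolate each group in a block of consecutive moments.
2. We pass from that block back to the first moments of the group.
3. Within a group $b$ is nearly constant, so we can finish by interpolation in $\mu$.

### 3.1 Annihilating Operators

Fix $K\ge2$ points $(\mu_i,b_i)\in[-B,B]^2$ with distinct $b_i$. For $s\in\mathbb C$ define
$$\lambda_i(s)=\mu_i+sb_i,\qquad e_i^s(\ell)=\prod_{t<\ell}\lambda_i(s+t)\quad(\ell=0,1,2,\dots).$$
Thus $e_i^0$ is the moment sequence of component $i$.

Let $\Phi(s)$ be the $K\times K$ matrix whose $i$th column is $(e_i^s(\ell))_{\ell<K}$. For $A\subseteq[K]$, let $\Delta_A(s)$ be its minor on the first $|A|$ rows and the columns in $A$, with $\Delta_\emptyset=1$. This is a polynomial of degree exactly $\binom{|A|}2$, since its leading coefficient is a Vandermonde determinant in the $b_i$.

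Let $E$ be the shift, $(Ez)(\ell)=z(\ell+1)$. Let a rational function $q$ act on sequences by multiplying $z(\ell)$ by $q(s+\ell)$. Since $\Delta_A\not\equiv0$, there is a unique operator
$$L_A=E^{|A|}+(\text{lower powers of }E\text{ with rational coefficients})$$
that annihilates $e_i^s$ for all $i\in A$. For $j\notin A$, Cramer's rule gives
$$L_Ae_j^s=R_{A,j}\,e_j^s,\qquad\text{where } R_{A,j}=\pm\Delta_{A\cup j}/\Delta_A .$$

Put $q_{A,j}(s)=\lambda_j(s)R_{A,j}(s+1)/R_{A,j}(s)$. For distinct $i,j\notin A$ we have
$$L_{A\cup j}=(E-q_{A,j})L_A,\qquad R_{A\cup j,\,i}=R_{A,i}\cdot(q_{A,i}-q_{A,j}). \tag{3}$$
Indeed, $(E-q_{A,j})L_A$ is monic, has the right order, and annihilates $e_j^s$ and the sequences indexed by $A$. Applying it to $e_i^s$ gives the second identity.

### 3.2 Separating a Group of Components

For $S\subseteq[K]$, let $J_S$ be the diagonal matrix with ones on $S$ and zeros elsewhere, and put $\Pi_S(s)=\Phi(s)J_S\Phi(s)^{-1}$. Given coefficients $c_i$, write
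$$u_n=\sum_{i=1}^Kc_im_n(\mu_i,b_i),\qquad u_n^S=\sum_{i\in S}c_im_n(\mu_i,b_i).$$
We have $(u_{n+\ell})_{\ell<K}=\Phi(n)\,\big(c_im_n(\mu_i,b_i)\big)_i$. Therefore, whenever $\Phi(n)$ is invertible,
$$(u^S_{n+\ell})_{\ell<K}=\Pi_S(n)\,(u_{n+\ell})_{\ell<K}. \tag{4}$$

The next bound does not depend on the distances within $S$ or within its complement.

**Lemma 6 (Separation).** *Let $0<\delta\le1$, and suppose that $|b_i-b_j|\ge\delta$ for all $i\in S$ and $j\notin S$. Let $0\le n\le K^2$ be at distance at least $1/2$ from every zero of $\Delta_{[K]}$. Then the entries of $\Pi_S(n)$ have modulus at most $(KB/\delta)^{O(K^2)}$.*

*Proof.* We may assume that $S=\{1,\dots,p\}$ with $0<p<K$. Let $S'=[K]\setminus S$. Let $A(x,y)$ consist of the first $x$ elements of $S$ and the first $y$ elements of $S'$.

*Choosing a circle.* There are at most $K^2$ sets $A(x,y)$, so their polynomials $\Delta_A$ have at most $K^4/2$ zeros in all. Let $Z=C_0K^2B/\delta$ for a large constant $C_0$. Each zero $\zeta$ rules out an interval of radii of length $4Z$, so we can choose $\rho\in[2Z,4K^4Z]$ with $\big||\zeta|-\rho\big|\ge2Z$ for every $\zeta$.

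Fix $s$ with $|s|=\rho$. For $0\le\ell\le K$, the point $s+\ell$ is at distance at least $Z$ from all these zeros. Suppose that $A$ and $A\cup j$ are both among our sets. Then $R_{A,j}$ has at most $K^2$ zeros and poles, so
$$R_{A,j}(s+\ell+1)/R_{A,j}(s+\ell)=1+O(K^2/Z).$$
Also $\lambda_j(s+\ell)=sb_j+O(KB)$. For large $C_0$ we conclude that
$$|q_{A,j}(s+\ell)-sb_j|\le\rho\delta/4\qquad(0\le\ell\le K). \tag{5}$$

*A determinant.* Telescoping, and then using the second identity in (3), we get
$$\frac{\Delta_{[K]}}{\Delta_S\Delta_{S'}}=\pm\prod_{x=1}^p\frac{R_{A(x-1,K-p),\,x}}{R_{A(x-1,0),\,x}}=\pm\prod_{x=1}^p\prod_{y=1}^{K-p}\big(q_{A(x-1,y-1),\,x}-q_{A(x-1,y-1),\,p+y}\big). \tag{6}$$
Every factor pairs an element of $S$ with an element of $S'$. By (5), each factor has modulus at least $\rho\delta/2\ge1$ at $s$.

*The bound on the circle.* For $z$ in the span of $\{e_i^s:i\in S\}$, put $z_x=L_{A(x,0)}z$. Then $z_0=z$ and $z_p=0$, and (3) gives
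$$z_{x-1}(\ell+1)=q_{A(x-1,0),\,x}(s+\ell)\,z_{x-1}(\ell)+z_x(\ell). \tag{7}$$
The vector $(z_x(0))_{x<p}$ is obtained from $(z(\ell))_{\ell<p}$ by a triangular matrix with unit diagonal. Since $\Delta_S(s)\neq0$, we can choose a basis of the span for which these vectors are the standard unit vectors. By (5) and (7), the first $K$ terms of each basis sequence have modulus at most $(3B\rho)^K$.

Do the same for $S'$, and let $C$ be the $K\times K$ matrix that has the two bases as its columns. Then
$$\Phi(s)=C\,\mathrm{diag}(G,G'),\qquad \det G=\Delta_S(s),\qquad \det G'=\Delta_{S'}(s).$$
Hence $\Pi_S(s)=CJ_SC^{-1}$, and $|\det C|\ge1$ by (6). By Cramer's rule, the entries of $\Pi_S(s)$ have modulus at most $K!\,(3B\rho)^{K^2}$.

*Returning to $n$.* The matrix $\Delta_{[K]}\Pi_S$ has polynomial entries. So $\Pi_S(s)\prod_\zeta(s-\zeta)$ is analytic on $|s|\le\rho$, where $\zeta$ runs, with multiplicity, over the zeros of $\Delta_{[K]}$ in this disc. Each factor $s-\zeta$ has modulus at most $2\rho$ on the circle and at least $1/2$ at $n$. By the maximum principle, the entries of $\Pi_S(n)$ have modulus at most $K!\,(3B\rho)^{K^2}(4\rho)^{K^2}$. ∎

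Lemma 6 does not let us choose $n=0$, because $\Delta_{[K]}$ may vanish there. The next lemma, proved in the appendix, recovers the earlier moments.

**Lemma 7.** *Let $n\in\{0,\dots,K^2\}$ be at distance at least $1/2$ from every zero of $\Delta_S$. Suppose that $|\lambda_i(\ell)|\ge1/B$ for all $i\in S$ and all integers $0\le\ell<n$. Then*
$$\max_{\ell\le n}|u^S_\ell|\le(KB)^{O(K^3)}\max_{t<|S|}|u^S_{n+t}|.$$

### 3.3 Parameter Learning

**Proposition 8 (Stability).** *Let $K=2k$. Let $\nu,\nu'$ be probability measures on $[-B,B]^2$, each with at most $k$ atoms. Suppose that every atom satisfies $|\mu+\ell b|\ge1/B$ for all integers $0\le\ell<K^2$. Put $\eta=\max_{n<K^2}\big|\int m_n\,d(\nu-\nu')\big|$. Then*
$$W_1(\nu,\nu')\le\epsilon/2+(KB/\epsilon)^{O(K^3)}\,\eta .$$

*Proof.* Write $\nu-\nu'=\sum_{i=1}^Kc_i\delta_{(\mu_i,b_i)}$ with $\sum|c_i|\le2$. Both sides of the inequality are continuous in the points. After doubling $B$, we may therefore assume that the $b_i$ are distinct.

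Put $\kappa=\epsilon/(16K)$ and $\delta=(\epsilon/(KB))^{C_1K}$, where $C_1$ is a large constant. Sort the $b_i$, and cut the list at every gap of length at least $\delta$. This partitions $[K]$ into groups. Within each group the $b_i$ differ by less than $K\delta$.

Fix a group $S$. The polynomial $\Delta_{[K]}\Delta_S$ has at most $K(K-1)$ zeros. So some integer $n$ with $0\le n\le K(K-1)$ is at distance at least $1/2$ from all of them. Note that $n+K-1<K^2$. By (4) and Lemmas 6 and 7,
$$\max_{\ell<K}|u^S_\ell|\le(KB)^{O(K^3)}\delta^{-O(K^2)}\eta=(KB/\epsilon)^{O(K^3)}\eta. \tag{8}$$

Let $g$ be 1-Lipschitz with $g(0)=0$, and let $\beta$ be one of the values $b_i$ with $i\in S$. Sort the distinct values of $\mu_i$, $i\in S$, as $x_1<x_2<\cdots$. Cut this list into blocks at every gap of length at least $\kappa$. On each block, let $h$ be the constant $g(x,\beta)$, where $x$ is the first point of the block. Then
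$$|h(\mu_i)-g(\mu_i,b_i)|\le2K\kappa=\epsilon/8\qquad(i\in S).$$

A divided difference $h[x_a,\dots,x_{a+j}]$ with $j\ge1$ vanishes unless $x_{a+j}-x_a\ge\kappa$. By induction on $j$, its modulus is at most $2B(2/\kappa)^j$. Let $P$ be the Newton interpolant of $h$ at the points $x_a$. Expand $P$ using the identity
$$(\mu-x)\,m_\ell(\mu,\beta)=m_{\ell+1}(\mu,\beta)-(x+\ell\beta)\,m_\ell(\mu,\beta).$$
This gives
$$P(\mu)=\sum_{\ell<K}\alpha_\ell\, m_\ell(\mu,\beta),\qquad\sum_\ell|\alpha_\ell|\le H:=(KB/\epsilon)^{O(K)},$$
where $H$ does not depend on $\delta$.

For $i\in S$ and $\ell<K$ we have $|m_\ell(\mu_i,b_i)-m_\ell(\mu_i,\beta)|\le K^3(KB)^K\delta$. If $C_1$ is large, this is at most $\epsilon/(8H)$. Hence $\sum_\ell\alpha_\ell m_\ell(\mu_i,b_i)$ is within $\epsilon/4$ of $g(\mu_i,b_i)$, and
$$\Big|\sum_{i\in S}c_i\,g(\mu_i,b_i)\Big|\le\frac\epsilon4\sum_{i\in S}|c_i|+H\max_{\ell<K}|u_\ell^S| .$$
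Now apply (8), sum over the groups, and take the supremum over $g$. ∎

*Proof of Theorem 5.* Let $K=2k$ and $0\le\ell<K^2$. If $b\ge0$, then $\mu+\ell b\ge1/B$. For a binomial component with $N\ge K^2$ trials,
$$\mu+\ell b=\mu(1-\ell/N)\ge1/(K^2B).$$
So Proposition 8 applies with $K^2B$ in place of $B$. We can then use Lemma 4 with $T=4k^2$, $\eta=(\epsilon/(kB))^{O(k^3)}$ and $V=(kB)^{O(k^2)}$.

The first $T$ moments are $(kB)^{O(k^2)}$-Lipschitz in the weights and parameters. The mixture required in Lemma 4 can therefore be found by enumerating the types and the numbers of trials, and searching a grid of mesh $(\epsilon/(kB))^{O(k^3)}$ in the remaining $O(k)$ coordinates. ∎

### 3.4 Extension to Exponential Families

The separation argument also works with the derivative in place of the shift. It then applies directly to densities, so no formula for the moments is needed.

Let $\Omega\subseteq\mathbb R^d$ contain $[-1,1]^d$. Let $P_\theta$ be the polynomial of degree at most $D$ with no constant term and with coefficient vector $\theta$. Let $f_\theta=e^{P_\theta}/N(\theta)$ be the corresponding probability density on $\Omega$. Assume that $\theta$ ranges over a compact set on which $\theta\mapsto f_\theta\in L^1(\Omega)$ is Lipschitz. Constants in this subsection depend on the family, including $d$ and $D$.

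**Theorem 9 (Learning exponential families).** *Two $k$-mixtures from such a family with $W_1\ge\epsilon$ are at total variation distance at least $(\epsilon/k)^{O(k^2)}$. Hence $(k/\epsilon)^{O(k^2)}$ samples suffice to learn to accuracy $\epsilon$.*

The proof is in the appendix.

## 4 Lower Bounds

We show that Theorem 2 cannot be made singly exponential, and that no bound survives if the recurrence is dropped. Both proofs use the standard two-point argument: if two mixtures have $W_1>2\epsilon$ and total variation distance $\tau$, then learning to accuracy $\epsilon$ needs at least $3/(4\tau)$ samples.

**Theorem 10 (Doubly exponential growth).** *For $x\in[0,1]$, let*
$$f_x=\tfrac12\mathcal N(x^2,1)+\tfrac12\mathcal N(2x-x^2,1).$$
*This family satisfies the hypotheses of Theorem 2. Learning its $k$-mixtures to accuracy $1/(7k)$ requires $\Omega(2^{2^{k-3}})$ samples.*

*Proof.* Put $u(x)=x^2$ and $v(x)=2x-x^2$. The moment generating function of $f_x$ is annihilated by $(\partial_t-t-u)(\partial_t-t-v)$. Comparing Taylor coefficients gives a recurrence (1) of order $4$, with $a_4=1$ and the other coefficients in $\mathbb Z[n,x]$.

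Moments determine the mixing measure of a finite Gaussian location mixture. So a failure of identifiability would give a relation
$$\sum_i c_i(\delta_{u(x_i)}+\delta_{v(x_i)})=0$$
with distinct $x_i$ and nonzero $c_i$. Such a relation cannot involve only the points $0$ and $1$. The maps $u<v$ are increasing bijections of $(0,1)$. Hence, for the largest $x_i\in(0,1)$, nothing cancels the atom at $v(x_i)$. This proves identifiability.

Let $x_0=1/2$, and define $x_j$ for all $j\in\mathbb Z$ by $u(x_{j+1})=v(x_j)$. This sequence is increasing, and it satisfies $1-x_{j+1}\le(1-x_j)^2$ and $x_j\le x_{j+1}^2$. Let $J$ be the even number in $\{k-3,k-2\}$. Then $x_{-J}$ and $1-x_J$ are at most $2^{-2^J}$.

The sum $\sum_{|j|\le J}(-1)^jf_{x_j}$ telescopes to $\frac12\mathcal N(u(x_{-J}),1)+\frac12\mathcal N(v(x_J),1)$. This is within total variation $2^{-2^J}$ of $\frac12f_0+\frac12f_1$. So the mixing measures
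$$\nu=\frac1{J+1}\sum_{|j|\le J,\ j\text{ even}}\delta_{x_j},\qquad \nu'=\frac1{J+1}\Big(\frac{\delta_0+\delta_1}2+\sum_{|j|\le J,\ j\text{ odd}}\delta_{x_j}\Big)$$
give $k$-mixtures within total variation $2^{-2^J}$. The point $x_0$ is at distance more than $1/3$ from the support of $\nu'$, because $|x_{\pm1}-x_0|=(\sqrt3-1)/2$. Thus $W_1(\nu,\nu')>1/(3k)$. ∎

**Theorem 11 (No bound in general).** *For every function $h:\mathbb N\to\mathbb N$ there is an identifiable family of densities on $[-1,1]$, with one parameter $\theta\in[0,1]$, that has the following properties.*

- *The $n$th moment is a polynomial in $\theta$ of degree at most $n$, with rational coefficients.*
- *For every $k\ge2$, the first $h(k)$ moments do not determine a $k$-mixture.*
- *For every $k\ge2$, $h(k)$ samples do not suffice to learn to accuracy $1/(4k)$.*

*Proof.* Choose positive integers $n_1<n_2<\cdots$ with $n_{2k-1}>2h(k)$. Let $\mathcal L_n$ be the Legendre polynomials, and define
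$$f_\theta(x)=\frac12\Big(1+\sum_{j\ge1}\frac{\theta^j}{2^jn_j}\,\mathcal L_{n_j}(x)\Big).$$
This is a density, since $|\mathcal L_n|\le1$ on $[-1,1]$. By orthogonality, only the terms with $n_j\le n$ contribute to the $n$th moment. The expectation of $\mathcal L_{n_j}$ under a mixture reveals $\int\theta^j\,d\nu$, so the family is identifiable.

For $0\le t\le 2k-1$, place mass $2^{2-2k}\binom{2k-1}t$ at $t/(2k-1)$. Let $\nu$ consist of the atoms with even $t$, and $\nu'$ of those with odd $t$. Each has $k$ atoms, and $W_1(\nu,\nu')\ge1/(2k-1)$. Also $\int\theta^j\,d(\nu-\nu')=0$ for $j\le2k-2$. So the two mixtures are distinct, agree in all moments of order less than $n_{2k-1}$, and are within total variation $1/n_{2k-1}$. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 7

Let $S=\{1,\dots,p\}$, and fix $\ell_0\le n$. On the disc $|s|\le1/(2B^2)$ we have $\Delta_S(s+n)\ne0$. On the same disc, $|\lambda_i(s+\ell)|\ge1/(2B)$ for $i\in S$ and $\ell<n$. The matrix $(e_i^s(n+t))_{t<p,\,i\in S}$ has determinant $\Delta_S(s+n)\prod_ie_i^s(n)$, so it is invertible there.

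Hence there are analytic functions $\psi_t$ on the disc such that
$$z(\ell_0)=\sum_{t<p}\psi_t(s)\,z(n+t)\qquad\text{for all }z\in\mathrm{span}\{e_i^s:i\in S\}.$$
We need to show that $|\psi_t(0)|\le(KB)^{O(K^3)}$. By the maximum principle, it is enough to prove this bound on one circle about $0$.

The polynomials $\Delta_{[1]},\dots,\Delta_{[p]}$ have at most $K^3$ zeros $\zeta$ in all. Put $\tau=1/(8B^2K^3)$. Choose $\rho\in(0,1/(2B^2)]$ with $|\rho-\mathrm{dist}(\zeta,\mathbb Z)|\ge\tau$ for every $\zeta$. This is possible because the excluded radii have total length at most $1/(4B^2)$. Fix $s$ with $|s|=\rho$. Since $\rho\le1/8$, we have $|s+\ell-\zeta|\ge\tau$ for every integer $\ell$.

Write $R_x=R_{[x-1],x}$ and $q_x=q_{[x-1],x}$. For integers $0\le\ell,\ell'\le2K^2$,
$$|R_x(s+\ell)/R_x(s+\ell')|\le(1+2K^2/\tau)^{K^2}.$$
These ratios telescope in a product of consecutive values of $q_x$. So there is a number $Q=(KB)^{O(K^2)}$, with $Q\ge1$, such that
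$$|q_x(s+\ell)|\le Q\quad(0\le\ell\le n+K),\qquad\prod_{t=\ell}^{\ell'}|q_x(s+t)|\ge1/Q\quad(0\le\ell\le\ell'<n).$$

Take $z$ in the span with $\max_{t<p}|z(n+t)|\le1$, and put $z_x=L_{[x]}z$. By (3), $|z_x(n)|\le(1+Q)^K$ for $x<p$. Solving (7) backward gives
$$z_{x-1}(\ell)=\frac{z_{x-1}(n)}{\prod_{t=\ell}^{n-1}q_x(s+t)}-\sum_{\ell'=\ell}^{n-1}\frac{z_x(\ell')}{\prod_{t=\ell}^{\ell'}q_x(s+t)} .$$
Thus $M_x=\max_{\ell\le n}|z_x(\ell)|$ satisfies
$$M_p=0,\qquad M_{x-1}\le Q\big((1+Q)^K+nM_x\big).$$
It follows that $|z(\ell_0)|\le M_0\le(KB)^{O(K^3)}$. Taking $(z(n+t))_{t<p}$ to be a unit vector bounds each $\psi_t(s)$. ∎

### A.2 Proof of Theorem 9

Write the difference of the two mixtures as $F=\sum_{i=1}^Kc_if_{\theta_i}$, with distinct $\theta_i$, $2\le K\le2k$ and $\sum|c_i|\le2$. Let $\tau=\|F\|_1$. Integrating $f_\theta$ over the cube $[-1,1]^d$ shows that $N(\theta)$ is Lipschitz and is bounded above and below by positive constants.

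**From $L^1$ to a complex neighborhood.** Let $U\subset\mathbb C^d$ be the polydisc of radius $2$. Expanding in Legendre polynomials gives a constant $C_d\ge2$ such that every polynomial $Q$ of degree at most $n$ satisfies
$$\sup_U|Q|\le C_d^{n+1}\|Q\|_{L^1([-1,1]^d)}.$$
The function $F$ extends to an entire function, which is bounded on each fixed polydisc independently of $k$. So its Taylor polynomial of degree $n$ approximates it on $U$ within $O((2C_d)^{-n})$. Hence $\sup_U|F|=O(C_d^n\tau+2^{-n})$. Optimizing over $n$ gives, for a constant $\alpha>0$,
$$\sup_U|F|=O(\tau^\alpha). \tag{9}$$

**Restricting to a line.** For each pair $i\ne j$, some homogeneous part $Q_{ij}$ of $P_{\theta_i}-P_{\theta_j}$ has supremum $\Omega(\|\theta_i-\theta_j\|)$ on the cube. The Remez inequality of Brudnyi and Ganzburg (1973) says that a nonzero polynomial of degree at most $D$ is smaller in modulus than $\gamma$ times its supremum on only an $O(\gamma^{1/D})$ fraction of the cube. By a union bound, some $v$ in the cube satisfies
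$$|Q_{ij}(v)|\ge K^{-O(1)}\|\theta_i-\theta_j\|\qquad\text{for all } i\ne j.$$
Put $\varphi_i(s)=P_{\theta_i}(sv)$. Then $Q_{ij}(v)$ is a coefficient of $\varphi_i-\varphi_j$.

**Forming groups.** Let $Z=K^{C_2}$ and $\rho_0=(K/\epsilon)^{C_3}$, where $C_2$ is a large constant and $C_3$ is larger still. Join $i$ and $j$ if all coefficients of the polynomial $s\mapsto(\varphi_i-\varphi_j)(\rho_0s)$ have modulus at most $Z$. Let $S$ be a connected component of this graph. For $i,j\in S$,
$$\|\theta_i-\theta_j\|\le\kappa:=K^{O(1)}Z/\rho_0 .$$

**Separation.** We repeat Section 3.1 with $E=d/ds$ and $e_i=e^{\varphi_i}$. The $i$th column of $\Phi(s)$ is now $(e_i^{(\ell)}(s)/e_i(s))_{\ell<K}$. Each $\Delta_A$ is a polynomial of degree at most $DK^2$. It is nonzero, because the $e_i$ are linearly independent analytic functions. The identities (3) and (6) hold with
$$q_{A,j}=\varphi_j'+R_{A,j}'/R_{A,j}.$$
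If $S=[K]$, then $\Pi_S$ is the identity and (10) below is trivial. Otherwise, define the sets $A(x,y)$ as in Lemma 6.

The polynomials $\Delta_{A(x,y)}$ and $\varphi_i'-\varphi_j'$ have $O(K^4)$ zeros in all. Choose $\rho\in[\rho_0,2\rho_0]$ so that all of these zeros are at distance $\Omega(\rho_0/K^4)$ from the circle $|s|=\rho$. Within distance $1$ of the circle, each relevant $R'_{A,j}/R_{A,j}$ is $O(K^6/\rho_0)$. In particular, $|q_{A,j}|\le M:=\rho_0^{O(1)}$ there.

Let $i\in S$ and $j\notin S$. By Cauchy's estimate, the maximum of $|\varphi_i'-\varphi_j'|$ on the circle is at least $Z/\rho_0$. Each linear factor of $\varphi_i'-\varphi_j'$ varies in modulus by a factor $O(K^4)$ along the circle. So the minimum is $\Omega(K^{-4D}Z/\rho_0)$. For large $C_2$, every factor in (6) therefore has modulus at least $1/\rho_0$ on the circle.

Fix $s$ on the circle. Form the matrix $C$ as in Lemma 6, with derivatives at $s$ in place of the terms of a sequence. Equation (7) becomes
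$$z_{x-1}'=q_{A(x-1,0),\,x}\,z_{x-1}+z_x.$$
By Grönwall's inequality, each basis function is $O(1)$ on the disc of radius $1/M$ about $s$. By Cauchy's estimate, the entries of $C$ are then $O(K!\,M^K)$. Since $|\det C|\ge\rho_0^{-K^2}$, the entries of $\Pi_S(s)=CJ_SC^{-1}$ have modulus at most $\rho_0^{O(K^2)}$.

Choose $s_0\in[0,1]$ at distance at least $1/(4DK^2)$ from the zeros of $\Delta_{[K]}$. The maximum principle, used as in Lemma 6, gives
$$\|\Pi_S(s_0)\|\le\rho_0^{O(K^2)}. \tag{10}$$

**Conclusion.** The derivatives of $s\mapsto F(sv)$ at $s_0$, of orders $0,\dots,K-1$, form the vector $\Phi(s_0)\big(c_if_{\theta_i}(s_0v)\big)_i$. By (9) and Cauchy's estimate, they are $O(K!\,\tau^\alpha)$. Applying $\Pi_S(s_0)$ and reading off the first coordinate, we get
$$\Big|\sum_{i\in S}c_if_{\theta_i}(s_0v)\Big|\le\rho_0^{O(K^2)}\tau^\alpha .$$
The values $f_{\theta_i}(s_0v)$, $i\in S$, are bounded below by a constant and agree within $O(\kappa)$. Hence $|\sum_{i\in S}c_i|\le O(\kappa)+\rho_0^{O(K^2)}\tau^\alpha$. Summing over the groups, for large $C_3$ we obtain
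$$W_1\le O(K\kappa)+\rho_0^{O(K^2)}\tau^\alpha\le\epsilon/2+(K/\epsilon)^{O(K^2)}\tau^\alpha .$$
So $W_1\ge\epsilon$ implies $\tau\ge\tau_0:=(\epsilon/k)^{O(k^2)}$.

To learn the mixture, we follow Krishnamurthy et al. (2020) in using the minimum distance estimator (Devroye and Lugosi, 2001, Chapters 6 and 7). Given $n$ samples and a list of $L$ densities, with probability $7/8$ it selects one whose $L^1$ error is at most three times the best on the list, plus $O(\sqrt{\log L/n})$. By the Lipschitz assumption, the $k$-mixtures have a $(\tau_0/8)$-net in $L^1$ of size $(k/\tau_0)^{O(k)}$. With $O(k\log(k/\tau_0)/\tau_0^2)$ samples, the selected mixture has $L^1$ error less than $\tau_0$, and so it is within $\epsilon$ in $W_1$. ∎
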